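# The effective degree of well-conditioned black-box functions on the hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

Malherbe et al. introduced a conditioning number $c\ge1$ for black-box functions on the $d$-dimensional hypercube. The budgets in their guarantees are exponential in $d$, yet many of their test functions are polynomials of small degree $q$, which $O(d^q)$ evaluations determine completely. We ask what good conditioning is worth for such functions. The answer is governed by the *effective degree*
$$\tau=q\sqrt{\frac{c-1}{c+1}}.$$
We prove that the minimax number of evaluations needed to find the maximizer is $d^{(1+o(1))\tau}$ as $\tau\to\infty$, uniformly over $c$. We then show that $\tau$ also controls running time. If $\tau<1$, randomized local search finds the maximizer in $O(d\log d)$ steps. If $\tau$ exceeds a constant, no polynomial-time solver exists, even given the coefficients, unless SAT has subexponential randomized algorithms. The limit of tractability is therefore $c=1+\Theta(1/q^2)$.

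## 1 Introduction

A black-box function on the hypercube can be optimized quickly only if it has structure, and two kinds of structure are commonly assumed. The first is metric: the function is Lipschitz and decreases at a definite rate away from its maximizer. Malherbe, Grosnit, Tutunov, Wang and Bou-Ammar [1] call the ratio of these two slopes the conditioning number, and use it to analyze the tree searches OLTS and OCTS. The second is algebraic: the function has low degree, as assumed by surrogate methods [3, 4]. The Ising, independent set and concatenated trap benchmarks of [1] all have degree at most five.

To our knowledge, the interaction between the two assumptions has not been studied. Can a well-conditioned polynomial be maximized with far fewer evaluations than it takes to learn it? Can it be maximized efficiently?

We answer both questions. First, we isolate two facts about polynomials with a zero of high order (Section 3). Second, we use one of them to build a solver whose surrogates have degree close to $\tau$ instead of $q$ (Theorem 4.2). Third, we use the other to prove a matching lower bound for all adaptive randomized solvers (Theorem 5.2). For example, conditioning $5/3$ asymptotically halves the exponent of interpolation, and conditioning $5/4$ divides it by three. Finally, we determine, up to a constant factor in $c-1$, when the maximizer can be found in polynomial time (Section 6).

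## 2 Problem setting & related work

**Setup.** We write the hypercube as $\mathcal X=\{-1,1\}^d$, with Hamming distance $d_H$. A function is in $\mathrm{Lip}(k)$ if flipping one bit changes it by at most $k$, and $k_{\min}$ is the least such $k$. If $f$ has a unique maximizer $x^*$, let $k^*$ be the largest number such that
$$f(x)\le f(x^*)-k^*d_H(x,x^*)\qquad\text{for all }x.$$
The conditioning number of $f$ is $k_{\min}/k^*$ [1, Definition 4.2 and Theorem 5.3].

**Definition 2.1. (Minimax budget).** Let $\mathcal F(d,q,c)$ consist of the functions of degree at most $q$ with a unique maximizer and conditioning number at most $c$. Let $N(d,q,c)$ be the least number of exact evaluations with which a randomized solver returns $x^*$ with probability at least $2/3$ on every $f\in\mathcal F(d,q,c)$. Put
$$\theta=\sqrt{\frac{c-1}{c+1}},\qquad \tau=\theta q.$$

**Preliminaries.** The values of $f$ on a Hamming ball of radius $q$ determine it, so $N=O(d^q)$. We extend $f$ multilinearly to $[-1,1]^d$. Then $f(\xi)$ is the mean of $f$ at a random vertex with independent coordinates and mean $\xi$. With $D(\xi,x)=\frac12\sum_i(1-\xi_ix_i)$, averaging gives, for $f\in\mathrm{Lip}(k)$,
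$$k^*D(\xi,x^*)\le f(x^*)-f(\xi)\le kD(\xi,x^*).\tag{1}$$

**Notations.** We write $x^T=\prod_{i\in T}x_i$ and $\partial_i=2\,\partial/\partial x_i$. A polynomial with all $|\partial_i f|\le k$ on $[-1,1]^d$ is in $\mathrm{Lip}(k)$. In estimates as $d\to\infty$, all other parameters are fixed and may enter the implied constants. The symbol $C_\varepsilon$ denotes a constant depending on $\varepsilon$ alone.

### 2.1 Related solution strategies

**Optimistic tree search.** OLTS and OCTS [1] adapt optimistic optimization [2] to the hypercube, and their analysis does not use the degree. Indeed, run OLTS with $k=1$ on $-d_H(\cdot,0\cdots01)$, in the $0/1$ notation and with the standard tree of [1]. Before evaluating the maximizer, it expands every node of level $l$ whose prefix has at most $d-l-2$ ones. There are at least $\sum_l\binom{l}{d-l-2}=\Omega(1.618^d)$ of these, although $q=c=1$. (This also shows that the constants in [1, Theorem 4.3] must be enlarged. We do not use that theorem.)

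**Polynomial surrogates.** Low-degree models are fitted in [3, 4], and sparse polynomials can be recovered from few evaluations [5]. Bounded polynomials of fixed degree can be learned in $L^2$ from $O(\log d)$ samples [6], but this does not locate a maximizer. The sample complexity of learning in the uniform norm is determined in [7]. These works approximate $f$ itself. We approximate a sequence of smoothed versions of $f$, which need a smaller degree. We use the Fourier estimator of [8] and an elimination step in the spirit of the halving algorithm [9].

**Lower bounds.** Hiding a set behind a nearly symmetric function is a standard technique [10, 11]. A polynomial cannot hide it exactly, so we make the leak as flat as possible and mask it with Gaussian coefficients. Related Gaussian arguments appear in [7, 12, 13].

On the computational side, Paradise [14] proves hardness for 3SAT instances in which the number of violated clauses is comparable to the distance from a solution. This is a form of conditioning with an unspecified large constant, whereas we need conditioning $1+O(1/q^2)$. Our reduction uses the assumption of Khot [15], low-degree testing [16, 17] and the long code [18]. Algebraic proof systems of subexponential length also appear in [19].

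## 3 Polynomials with a flat zero

A bounded polynomial of degree $n$ on $[0,1]$ that is divisible by $t^{\vartheta n}$ must be small on $[0,\vartheta^2)$. This is a theorem of Lorentz [20]. Saff and Varga [21] and von Golitschek [22] showed that the endpoint $\vartheta^2$ is sharp. This is the source of the square root in $\tau$. We need versions of both facts that remain uniform as $\vartheta\to0$. All proofs are in Appendix A.

**Lemma 3.1. (Extrapolation).** *For $\varepsilon,\eta>0$ there is $C(\varepsilon,\eta)$ with the following property. Let $\psi_0\in(0,\pi/2)$ satisfy $\vartheta:=\sin\psi_0<1/(1+\varepsilon)$, and let $j\ge(1+\varepsilon)\vartheta q+C(\varepsilon,\eta)$ be an integer. There are finitely many angles $\psi_l$ and weights $\rho_l$, $l\ge1$, such that*
$$\sum_{l\ge1}|\rho_l\sin\psi_l|\le\eta\vartheta\qquad\text{and}\qquad T(\psi_0)=\sum_{l\ge1}\rho_lT(\psi_l)$$
*for every real trigonometric polynomial $T$ of degree at most $q$ divisible by $\sin^j\psi$.*

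**Definition 3.2. (Gates).** An $(n,\ell)$-gate is a polynomial $A$ of degree at most $n$ that is divisible by $t^\ell$ and maps $[0,1]$ into itself. Its loss is
$$M(A)=\sup_{0\le s<1}\frac1{1-s}\int_s^1\bigl(1-A(t)^2\bigr)\,dt.$$

**Lemma 3.3. (Existence of gates).**

*(a) For all integers $\ell,r\ge1$ there is a $(4\ell r,\ell)$-gate with rational coefficients and loss at most $8/r^2$.*

*(b) Let $\varepsilon,\theta\in(0,1)$ and $\theta n\ge C_\varepsilon$. There is an $(n,\ell)$-gate with $\ell\ge(1-\varepsilon)\theta n$ and loss less than $\theta^2$.*

## 4 Optimizing at the effective degree

### 4.1 The surrogate elimination (SE) algorithm

Suppose first that $c>1$ and that we know a number $k$ with $f\in\mathrm{Lip}(k)$ and $k/k^*\le c$. Fix $\varepsilon\in(0,1)$ with $(1+\varepsilon)^2\theta<1$, and set
$$\vartheta=\sin\psi_0=(1+\varepsilon)\theta,\qquad \eta=\frac{1-(1+\varepsilon)^{-2}}{c+3}.$$
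The condition on $\theta$ bounds $c$ in terms of $\varepsilon$. Lemma 3.1 therefore applies with some $j\le(1+\varepsilon)^2\tau+C_\varepsilon$.

The algorithm maintains a set $\mathcal Z$ of candidates for $x^*$. Let $m\in[-1,1]^d$ be their mean, and define $\beta_i\in(0,\pi)$ by $\cos\beta_i=m_i\cos\psi_0$. To each vertex $x$ we attach a curve in $[-1,1]^d$ and a point on it:
$$\xi(x,\psi)_i=\cos\beta_i\cos\psi+x_i\sin\beta_i\sin\psi,\qquad \xi(x)=\xi(x,\psi_0).$$
The surrogate is
$$U(x)=f(\xi(x))-\sum_{l\ge1}\rho_lf(\xi(x,\psi_l)).$$
We also put $w_i=\vartheta\sin\beta_i$, $d_w(x,x')=\sum_{i:x_i\ne x'_i}w_i$ and $G=\frac12\sum_iw_i(1-m_i^2)$.

---

**Algorithm 1** Surrogate Elimination (SE)

**Require:** $q$, $c$, $k$, $\varepsilon$

1. Replace $f$ by $(c/k)(f-f(1,\dots,1))$. Set $\mathcal Z\leftarrow\mathcal X$.
2. While $|\mathcal Z|>1$, for at most $d^3$ rounds:
   - Compute $m$, $\xi$, $w$ and $G$ from $\mathcal Z$.
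   - Repeat $d^{j+4}$ times: draw $X$ uniformly from $\mathcal X$; for each $l\ge0$ draw a vertex $X_l$ with independent coordinates and mean $\xi(X,\psi_l)$; record $Y=f(X_0)-\sum_{l\ge1}\rho_lf(X_l)$.
   - Let $\widehat U(x)$ be the empirical mean of $Y\sum_{|T|<j}X^Tx^T$.
   - Delete every $x\in\mathcal Z$ with $\mathrm{sc}(x)<-2\eta G$, where
   $$\mathrm{sc}(x)=\widehat U(x)+cD(\xi(x),x)-\mathbb E_{x'\in\mathcal Z}\bigl[\widehat U(x')+D(\xi(x'),x)-\eta c\,d_w(x,x')\bigr].$$
3. Return a point of $\mathcal Z$, or any vertex if $\mathcal Z$ is empty.

---

The score measures whether the surrogate is compatible with (1) under the hypothesis $x=x^*$. The angles $\beta_i$ are chosen so that an average candidate fails this test as soon as $\vartheta>\theta$, whatever the set $\mathcal Z$.

### 4.2 Theoretical guarantees for SE

**Proposition 4.1. (Degree reduction).** *If $f\in\mathrm{Lip}(k)$ has degree at most $q$, then $U$ has degree less than $j$. Moreover, $E(x)=U(x)-f(\xi(x))$ satisfies $|E(x)-E(x')|\le\eta k\,d_w(x,x')$.*

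The error is controlled in a Lipschitz norm, so its effect shrinks along with the candidate set. This is what permits exact recovery.

**Theorem 4.2. (Upper bound).** *For all $\varepsilon\in(0,1)$, $q\ge1$, $c\ge1$ and all sufficiently large $d$,*
$$N(d,q,c)\le d^{(1+\varepsilon)\tau+C_\varepsilon}.$$
*The solver needs neither a Lipschitz constant nor the optimal value.*

## 5 Hiding the optimum: a matching lower bound

For $S\subseteq[d]$, let $x^S$ be the vertex equal to $1$ exactly on $S$. Given a density $\sigma$, put
$$s_i=\frac{\mathbb I\{i\in S\}}{\sigma}-1,\qquad u(x)=\frac1{2d}\sum_is_ix_i,\qquad y(x)=\frac1{2d}\sum_i(1+x_i).$$
The hard instances look like the linear function $-d\,y(x)$ until $x$ becomes correlated with $S$.

**Proposition 5.1. (Planted optimum).** *Let $c>1$ and let $A$ be an $(n,\ell)$-gate with $M(A)<\theta^2$. There are constants $k,\zeta>0$, a density $\sigma\in\{1/2,1/3,\dots\}$, and a polynomial $\Psi(u,y)$ of degree at most $2n+1$ divisible by $u^{2\ell+1}$, such that the following holds for every $d$. Suppose $\bigl||S|/d-\sigma\bigr|\le\zeta$, and put*
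$$f_S(x)=d\,\bigl[\Psi(u(x),y(x))-y(x)\bigr].$$
*Every $f$ with $f-f_S\in\mathrm{Lip}(\zeta)$ lies in $\mathrm{Lip}(k)$, has unique maximizer $x^S$, and has $k/k^*\le c$. If $A$ has rational coefficients, so does $\Psi$.*

The factor $u^{2\ell+1}$ determines the cost of detecting $S$. The freedom to add any member of $\mathrm{Lip}(\zeta)$ leaves room for a random mask.

**Theorem 5.2. (Lower bound).** *For all $\varepsilon\in(0,1)$, $q\ge1$, $c\ge1$ and all sufficiently large $d$,*
$$N(d,q,c)\ge d^{(1-\varepsilon)\tau-C_\varepsilon}.$$
*This remains true if the solver is given a valid $k$ and may query arbitrary linear functionals of $f$.*

Together, Theorems 4.2 and 5.2 give the exponent.

**Corollary 5.3. (Minimax exponent).** *As $d\to\infty$, both the lower and the upper limit of $\log N(d,q,c)/\log d$ equal*
$$(1+o(1))\;q\sqrt{\frac{c-1}{c+1}},$$
*where $o(1)\to0$ as $\tau\to\infty$, uniformly in $q$ and $c$.*

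## 6 Running time

SE saves evaluations but performs exponential computations between them. For small $\tau$ this is unnecessary. Randomized local search (RLS), a baseline in [1], flips a uniformly chosen bit and keeps the flip unless $f$ decreases.

**Proposition 6.1. (Convergence of RLS).** *If $\tau<1$ and $f\in\mathcal F(d,q,c)$, the point $x_n$ reached by RLS after $n$ steps satisfies*
$$\mathbb P(x_n\ne x^*)\le cd\,\exp\Bigl(-\frac{(1-\tau^2)n}{2d}\Bigr).$$

For the converse we use the following assumption, which is implied by the randomized exponential time hypothesis.

**Assumption 6.2.** For some $\epsilon_0>0$, SAT instances of size $n$ have no bounded-error randomized algorithm running in time $2^{O(n^{\epsilon_0})}$.

**Theorem 6.3. (Hardness).** *Under Assumption 6.2 there is a constant $\tau_0$, depending only on $\epsilon_0$, such that the following holds for every $(q,c)$ with $\tau\ge\tau_0$. No randomized polynomial-time algorithm, given the rational coefficients of an arbitrary $f\in\mathcal F(d,q,c)$, finds its maximizer with probability $2/3$.*

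For large $q$, the supremum of the conditioning numbers that admit a polynomial-time solver is thus $1+\Theta(1/q^2)$. Up to the constant, local search already reaches it.

## 7 Conclusion and Extensions

The effective degree determines the evaluation exponent to first order, and the boundary of polynomial time up to a constant factor. Our results are asymptotic, and the constants $C_\varepsilon$ and $\tau_0$ are large. Three questions remain: (1) the exact exponents and thresholds for small degrees such as $q=2$, (2) whether $\mathrm{NP}\ne\mathrm{RP}$ suffices for Theorem 6.3, and (3) the budget when $q$ grows with $d$.

## A Proofs of the theoretical results

**Proof of Lemma 3.1.** We begin with a quantitative form of Lorentz's theorem. Let $0<a<1$. Suppose $P$ has degree at most $q$, is divisible by $t^\ell$ with $\ell\ge q\sqrt a$, and satisfies $|P|\le1$ on $[a,1]$. The rational function
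$$P\Bigl(\frac{a-z^2}{1-z^2}\Bigr)\Bigl(\frac{1-z}{1+z}\Bigr)^q\Bigl(\frac{\sqrt a+z}{\sqrt a-z}\Bigr)^\ell$$
has no pole in the closed right half-plane or at infinity. Its modulus is at most $1$ on the imaginary axis, hence on that half-plane.

For $0<t<a$, take $z=\sqrt{(a-t)/(1-t)}$. Convexity gives $\operatorname{artanh}z\le\sqrt a\operatorname{artanh}(z/\sqrt a)$, and $z/\sqrt a\ge\sqrt{1-t/a}$. Therefore
$$|P(t)|\le e^{2q\operatorname{artanh}z-2\ell\operatorname{artanh}(z/\sqrt a)}\le e^{-2(\ell-q\sqrt a)\sqrt{1-t/a}}.\tag{2}$$

Now write $T=T_1\sin\psi$. The function
$$T_1(\psi)^2+T_1(-\psi)^2+T_1(\pi+\psi)^2+T_1(\pi-\psi)^2$$
is a polynomial of degree at most $q$ in $t=\sin^2\psi$. It is divisible by $t^{j-1}$ and bounded by $4\|T_1\|_\infty^2$. Apply (2) with $t=\vartheta^2$ and $a=(1+\varepsilon)^2\vartheta^2$. If $C(\varepsilon,\eta)$ is large enough, we get $|T_1(\psi_0)|\le\frac\eta2\|T_1\|_\infty$.

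Choose a finite grid $(\psi_l)$ avoiding $\pi\mathbb Z$, fine enough that $\|T_1\|_\infty\le2\max_l|T_1(\psi_l)|$ for all $T_1$ of degree at most $q$. By Hahn–Banach there are weights with $\sum_l|\rho'_l|\le\eta$ and $T_1(\psi_0)=\sum_l\rho'_lT_1(\psi_l)$ for all admissible $T$. Take $\rho_l=\rho'_l\vartheta/\sin\psi_l$. ∎

**Proof of Lemma 3.3.** Write $t=\sin^2\alpha$. Note that if $1-A^2\le h$ with $h$ nonincreasing, then $M(A)\le\int_0^1h$.

*Part (a).* The function $J_r(t)=\sin^2(r\alpha)/(r^2\sin^2\alpha)$ is a polynomial of degree $r-1$ with rational coefficients. It satisfies $J_r(0)=1$ and $0\le J_r\le\min(1,1/(r^2t))$. Put
$$B_{\ell,r}=\mathbb P\bigl[\mathrm{Bin}(2\ell,1-J_r^2)\ge\ell\bigr].$$
This is a $(4\ell r,\ell)$-gate, and Markov's inequality gives $1-B_{\ell,r}\le2J_r^2$. Its loss is at most $4\int_0^1\min(1,(r^2t)^{-2})\,dt\le8/r^2$.

*A sharp step.* Fix $0<\vartheta<\vartheta'<1$ and $\delta>0$. We claim:

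$(*)$ For all large $n$ there is an $(n,\lceil\vartheta n\rceil)$-gate $P$ with $P\ge1-\delta$ on $[\vartheta'^2,1]$.

This is a case of the results of [21, 22]; we include a direct proof. Choose $0<\iota<\gamma<\pi/4$ with $\vartheta<\sin2(\gamma-\iota)<\sin2\gamma<\vartheta'$. Choose a polynomial $W:[-1,1]\to[0,1]$ with $W(s)+W(-s)=1$ and $W(\sin2\alpha)\ge1-\delta/2$ for $2\gamma\le\alpha\le\pi/2-\iota$. The probability of a majority of heads among a large odd number of coins, each showing heads with probability $(1+s)/2$, is such a polynomial.

Let $m=n-\deg W$ and $\ell=\lceil\vartheta n\rceil$. Index the standard basis of $(\mathbb R^2)^{\otimes m}$ by binary strings. Let $\Pi_-$ project onto strings of weight at most $(m-\ell)/2$, and $\Pi_+$ onto strings of weight at least $(m+\ell)/2$. Let $R_\alpha$ be rotation by $\alpha$, let $v=(\cos(\frac\pi4-\gamma),\sin(\frac\pi4-\gamma))$, and put
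$$p(\alpha)=\|\Pi_+R_\alpha^{\otimes m}\Pi_-v^{\otimes m}\|^2\in[0,1].$$
This is a trigonometric polynomial of degree at most $m$ in $2\alpha$. It is divisible by $\sin^{2\ell}\alpha$, because the two sets of strings are at distance at least $\ell$.

By the law of large numbers, $\|\Pi_-v^{\otimes m}\|\to1$, and $\|\Pi_+(R_\alpha v)^{\otimes m}\|\to1$ uniformly for $2\gamma\le\alpha\le\pi/2+\iota$. Thus $p\to1$ uniformly on that interval. Define
$$P(\sin^2\alpha)=W(\sin2\alpha)\,p(\alpha)+W(-\sin2\alpha)\,p(\pi-\alpha).$$
The right side is even and $\pi$-periodic, so $P$ is an $(n,\ell)$-gate. If $2\gamma\le\alpha\le\pi/2-\iota$, the first term is eventually at least $1-\delta$. For the remaining $\alpha\in[2\gamma,\pi/2]$, both values of $p$ tend to $1$. This proves $(*)$.

*Part (b).* We may assume $\varepsilon$ is small. It suffices to obtain degree at most $(1+O(\varepsilon))n$, order of vanishing at least $(1-O(\varepsilon))\theta n$ and loss at most $(1+O(\varepsilon))\theta^2$, with absolute implied constants. The statement then follows by reducing $n$ and $\theta$ by factors $1-O(\varepsilon)$ and rescaling $\varepsilon$.

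Fix $\vartheta=\vartheta(\varepsilon)>0$ so small that
$$(1+\varepsilon)^2\vartheta^2\le\min\bigl\{\varepsilon/2,\ (1-\varepsilon)\sin^2((1+3\varepsilon)\vartheta)\bigr\}.$$
If $\theta>\varepsilon\vartheta$, apply $(*)$ to the two largest numbers of the form $(1+\varepsilon)^{-i}$ below $\theta$, with $\delta=\varepsilon^3\vartheta^2$. The loss is at most $\theta^2+2\delta$. Only finitely many pairs occur, so the required size of $n$ depends only on $\varepsilon$.

If $\theta\le\varepsilon\vartheta$, let $r=\lfloor\vartheta/\theta\rfloor\ge2$ and
$$Z(t)=(1-\varepsilon)\sin^2(r\alpha)+\varepsilon(1-J_r(t)),\qquad t_0=\bigl((1+3\varepsilon)\vartheta/r\bigr)^2.$$
Then $Z$ is an $(r,1)$-gate, and $Z\ge(1+\varepsilon)^2\vartheta^2$ on $[t_0,1]$. Indeed, take $\alpha\in[0,\pi/2]$. The first term suffices when $r\alpha\le\pi/2$. Otherwise $r\sin\alpha\ge\sqrt2$, so $J_r\le1/2$ and the second term suffices.

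Take $P$ from $(*)$ with $\vartheta'=(1+\varepsilon)\vartheta$, $\delta=\varepsilon^3$ and degree $\lceil n/r\rceil\ge\theta n/\vartheta$. With $\ell=\lceil\theta n\rceil$ and $r'=\lceil\varepsilon/\theta\rceil$, put
$$A=1-(1-P\circ Z)(1-B_{\ell,r'}).$$
This gate is divisible by $t^\ell$. Its degree is at most $n+r+4\ell r'=(1+O(\varepsilon))n$. Its loss is at most $t_0+8\delta/r'^2=(1+O(\varepsilon))\theta^2$. ∎

**Proof of Proposition 4.1.** By multilinearity, the coefficient of $x^T$ in $f(\xi(x,\psi))$ is a trigonometric polynomial of degree at most $q$ divisible by $\sin^{|T|}\psi$. By Lemma 3.1 it cancels in $U$ when $|T|\ge j$. Flipping $x_i$ changes $f(\xi(x,\psi))$ by at most $k\sin\beta_i|\sin\psi|$. It therefore changes $E$ by at most $k\eta\vartheta\sin\beta_i=\eta kw_i$. ∎

**Proof of Theorem 4.2.** We first analyze Algorithm 1. After its normalization, $f\in\mathrm{Lip}(c)$, $k^*\ge1$ and $|f|\le cd$.

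*Geometry of a round.* Let $x,x'$ be independent and uniform in $\mathcal Z$. Write $b_i=\sin\beta_i$, so that $b_i\ge\vartheta$ and $1-m_i^2=(b_i^2-\vartheta^2)/(1-\vartheta^2)$. Direct computation gives
$$R:=\mathbb ED(\xi(x),x)=\tfrac12\sum_ib_i(b_i-\vartheta),\qquad \mathbb ED(\xi(x'),x)=R+G,\qquad \mathbb E\,d_w(x,x')=G.$$
Since $c-1=2\theta^2/(1-\theta^2)$,
$$G=\frac12\sum_ib_i(b_i-\vartheta)\frac{\vartheta(b_i+\vartheta)}{1-\vartheta^2}\ge\frac{2\vartheta^2}{1-\vartheta^2}R\ge(1+\varepsilon)^2(c-1)R.\tag{3}$$
Also $G\ge\vartheta^2/2$, because $w_i\ge\vartheta^2$ and $\mathbb P(x\ne x')\ge1/2$.

*Estimation.* We have $\mathbb E[Y\mid X]=U(X)$, so $\widehat U(x)$ is unbiased by Proposition 4.1. The kernel $\sum_{|T|<j}X^Tx^T$ has absolute value and second moment at most $d^j$, and $|Y|=O(d)$. By Bernstein's inequality, $|\widehat U(x)-U(x)|>\eta\vartheta^2/2$ has probability $e^{-\Omega(d^2)}$, conditionally on earlier rounds. With probability $1-o(1)$, therefore, $|\widehat U-U|\le\eta G$ at all vertices in all rounds. Assume this event.

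*Elimination.* By (1) and Proposition 4.1,
$$U(x^*)-U(x')\ge D(\xi(x'),x^*)-cD(\xi(x^*),x^*)-\eta c\,d_w(x^*,x').$$
Hence $\mathrm{sc}(x^*)\ge-2\eta G$, and $x^*$ is never deleted. On the other hand, (3) and the choice of $\eta$ give
$$\mathbb E\,\mathrm{sc}(x)=(c-1)R-G+\eta cG\le-3\eta G.$$
All scores are $O(d)$ in absolute value, so a fraction $\Omega(1/d)$ of $\mathcal Z$ is deleted. Only $x^*$ remains after $O(d^2)$ rounds. On any input, the algorithm makes $O(d^{j+7})$ evaluations.

*Unknown Lipschitz constant.* Choose $c_1>c$ whose effective degree is at most $\tau+1$. Every $k\in[k_{\min},(c_1/c)k_{\min}]$ is a valid input for conditioning $c_1$.

For independent uniform vertices $X,X'$, the polynomial $g=f(X)-f(X')$ satisfies $k_{\min}\le\|g\|_\infty\le dk_{\min}$. Cauchy–Schwarz on its coefficients gives $\|g\|_2\ge(2d+1)^{-q/2}\|g\|_\infty$. Since $g$ has degree at most $q$, we have $\mathbb P(|g|\ge\|g\|_2/2)\ge9^{1-q}/16$ [23, Theorem 9.7]. The largest of $d$ samples of $|g|$ thus determines $k_{\min}$ within a factor $d^{O(1)}$, with probability $1-o(1)$.

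Run SE for the $O(\log d)$ values of $k$ in a geometric grid of ratio $c_1/c$ covering this range, and return the best output. The total budget is at most $d^{(1+\varepsilon)^2(\tau+1)+C_\varepsilon}$.

Finally, if the condition $(1+\varepsilon)^2\theta<1$ fails for $c_1$, then $q\le(1+\varepsilon)^2(\tau+1)$ and interpolation meets the same budget. Rescaling $\varepsilon$ completes the proof. ∎

**Proof of Proposition 5.1.** For $t=\sin^2\alpha$ and $y=\sin^2\beta$, the numbers $\lambda_\pm=\sin^2(\alpha\pm\beta)$ satisfy
$$\lambda_++\lambda_-=2(t+y-2ty),\qquad\lambda_+\lambda_-=(t-y)^2.$$
The product $A(\lambda_+)A(\lambda_-)$ is symmetric and has degree at most $n$ in each variable. It is therefore a polynomial of total degree at most $n$ in $\lambda_++\lambda_-$ and $\lambda_+\lambda_-$. This defines a polynomial $\Phi(t,y)$ of degree at most $2n$. It is divisible by $(t-y)^{2\ell}$, takes values in $[0,1]$ on $[0,1]^2$, and satisfies $\Phi(t,0)=A(t)^2$.

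Choose a rational $c'\in(1,c)$ with $M(A)\le(c'-1)/(c'+1)$. Put $\zeta=\sigma^2$ and
$$\Psi(u,y)=(c'+1)\,\sigma\int_0^u\Phi(y+v,y)\,dv.$$
In this proof, implied constants depend only on $A$ and $c'$. Let $t(x)$ be the mean of $(1+x_i)/2$ over $i\in S$. Then $y+u=t+O(\sigma)$, and on $[-1,1]^d$ the polynomial defining $f_S$ satisfies
$$\partial_if_S=-1+s_i\Psi_u+\Psi_y=-1+(c'+1)\,\mathbb I\{i\in S\}\,\Phi(t,y)+O(\sigma).\tag{4}$$
Thus $f_S\in\mathrm{Lip}(c'+O(\sigma))$.

To go from a vertex $x$ to $x^S$, first lower the coordinates outside $S$. Each flip gains at least $1-O(\sigma)$. Then raise the coordinates in $S$ continuously. During this second stage $y=O(\sigma)$, so with $t_0=t(x)$ the gain is at least
$$|S|\int_{t_0}^1\bigl[-1+(c'+1)A(t)^2-O(\sigma)\bigr]dt\ge|S|(1-t_0)\bigl[c'-(c'+1)M(A)-O(\sigma)\bigr].$$
Here $|S|(1-t_0)$ is the number of flips, and the last bracket is at least $1-O(\sigma)$. Adding a member of $\mathrm{Lip}(\zeta)$ changes both slopes by at most $\zeta$. Since $c'<c$, a sufficiently small $\sigma$ gives the result. ∎

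**Proof of Theorem 5.2.** By enlarging $C_\varepsilon$, we may assume that $\tau$ is large in terms of $\varepsilon$. Apply Lemma 3.3(b) with $n=\lfloor(q-1)/2\rfloor$, and then Proposition 5.1. The resulting $\Psi$ has degree at most $q$ and is divisible by $u^j$, where $j=2\ell+1\ge(1-\varepsilon)(\tau-2)$. Put each index in $S$ independently with probability $\sigma$. The $s_i$ are then independent, centered and bounded.

*The instance.* The function $d\,\Psi$ is a fixed linear combination of terms
$$d^{1-a-b}\Bigl(\sum_is_ix_i\Bigr)^a\Bigl(\sum_ix_i\Bigr)^b,\qquad a\ge j,\quad a+b\le q.$$
Expand these and discard the index tuples with a repetition. A given index occurs in $O(d^{a+b-2})$ discarded tuples, so the discarded part lies in $\mathrm{Lip}(O(1/d))$. With $\nu_T=d^{-1-|T|/2}$, what remains is $\sum_{|T|\le q}\nu_T\mu_Tx^T$, where
$$\mu_T=d^{2-|T|/2}\sum_{B\subseteq T,\ |B|\ge j}\gamma_{|B|,|T|}\,s^B$$
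for fixed constants $\gamma_{a,b}$. Let $g=(g_T)$ be a standard Gaussian vector independent of $S$, and set
$$f(x)=-d\,y(x)+\sum_{|T|\le q}\nu_T(\mu_T+g_T)x^T.$$
Along any edge, the increment of the Gaussian part has variance $O(d^{-3})$. By a union bound over the edges, this part lies in $\mathrm{Lip}(O(1/d))$ with probability $1-o(1)$. By Proposition 5.1, with probability $1-o(1)$ we have $f\in\mathcal F(d,q,c)$ and $x^*=x^S$, and the fixed constant $k$ is valid for $f$.

*One measurement.* The monomials $s^B$ are orthogonal. For any fixed unit vector $e$, Cauchy–Schwarz gives
$$\mathbb E_S\langle e,\mu\rangle^2\le O(1)\sum_{|B|\ge j}\Bigl(\sum_{T\supseteq B}e_T^2\Bigr)\Bigl(\sum_{T\supseteq B}d^{4-|T|}\Bigr)=O(d^{4-j}).\tag{5}$$
All sets here have size at most $q$. We used that the last inner sum is $O(d^{4-|B|})$ and that each $T$ has at most $2^q$ subsets.

*Adaptive measurements.* Fix the random seed of a solver making at most $d^{j-5}$ queries. Each query is a linear measurement of $\mu+g$. By Gram–Schmidt, we may assume that the informative queries are orthonormal vectors $e_1,e_2,\dots$, each determined by the earlier answers. Given $S$ and the past, the $t$-th answer has law $\mathcal N(\langle e_t,\mu\rangle,1)$.

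Let $\mathbb P_S$ be the law of the transcript, and let $\mathbb P_0$ be its law when $\mu$ is replaced by $0$. The law $\mathbb P_0$ does not depend on $S$. The chain rule and (5) give
$$\mathbb E_S\,\mathrm{KL}(\mathbb P_0\Vert\mathbb P_S)=\tfrac12\,\mathbb E_0\sum_t\mathbb E_S\langle e_t,\mu\rangle^2=O(1/d).$$
Under $\mathbb P_0$ the output equals $x^S$ with probability at most $(1-\sigma)^d$. By Pinsker's inequality, the solver returns $x^S$ on $f$ with probability $o(1)$, uniformly over seeds. Hence $N(d,q,c)>d^{j-5}$ for large $d$. ∎

**Proof of Proposition 6.1.** We use Lukács's inequality [24, §7.71]: a polynomial $h\ge0$ on $[0,1]$ of degree at most $q-1$ satisfies $h(0)\le\frac{(q+1)^2}4\int_0^1h$.

Let $k=k_{\min}$, $r=d_H(x,x^*)$ and $p(t)=f(x+t(x^*-x))$. The polynomial $h=kr-p'$ is nonnegative on $[0,1]$, and
$$\int_0^1h\le kr\Bigl(1-\frac1c\Bigr)=kr\,\frac{2\theta^2}{1+\theta^2}.$$
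Since $(q+1)^2/4\le(q^2+1)/2$,
$$p'(0)\ge kr\,\frac{1-\tau^2}{1+\theta^2}\ge\frac{1-\tau^2}2\bigl(f(x^*)-f(x)\bigr).$$
Now $p'(0)$ is the sum of the gains from flipping each incorrect bit. Each step of RLS therefore multiplies the expected error by at most $1-(1-\tau^2)/(2d)$. The initial error is at most $kd$, and any nonzero error is at least $k/c$. Markov's inequality concludes. ∎

**Proof of Theorem 6.3.** We encode the unique solution of a hard problem as a set $S$. Without knowing $S$, we then compute a polynomial that differs from $f_S$ by a member of $\mathrm{Lip}(\zeta)$.

Let $\mathbb K$ be a field of characteristic two and size $Q$. We use the following low-degree test [17, Theorem 1.5].

> There is an absolute constant $a_0>0$ such that the following holds for all $\Delta$, all dimensions and all $\delta>\delta_0>(\Delta/Q)^{a_0}$. Let $\varphi$ be a $\mathbb K$-valued function on a finite-dimensional vector space over $\mathbb K$. Suppose its best agreement with a polynomial of degree at most $\Delta$ along a line, averaged over lines, is at least $\delta$. Then $\varphi$ agrees with a polynomial of degree at most $\Delta$ on a fraction at least $\delta-\delta_0$ of the space.

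*Step 1: equations with a unique solution.* By [25], a satisfiable formula of size $n$ can be converted in randomized polynomial time into a circuit that, with probability $\Omega(1/n)$, has exactly one satisfying assignment, which also satisfies the formula. Assume this has happened.

Introduce an unknown for each wire and one further unknown $w_o$. Impose $w_o^2=1$, the equations $w_I^2+w_ow_I=0$, and the gate and output equations homogenized with $w_o$. This system has coefficients in $\mathbb F_2$ and a unique solution $w^*$ over $\mathbb K$. After padding with unknowns forced to zero and with trivial equations, it reads
$$\sum_{I,J\in[m]^h}a_{L,I,J}\,w_Iw_J=b_L,\qquad L\in[m]^{2h}.$$
We fix $h=h(\epsilon_0)$ so large that $m=O(n^{\epsilon_0/2})$. Let $L_0$ index the equation $w_o^2=1$.

*Step 2: a test that accepts one polynomial.* Consider tensors $Y_{L,I,J,I',J'}$ of order $\Delta=6h$. Pair each of the $2h$ indices in $(I,J)$ with the corresponding index in $(I',J')$. Let $\mathsf S_\nu Y$ be the tensor obtained by reading $Y$ with both indices of the $\nu$-th pair lowered by one, out-of-range entries being zero. These operators commute and are nilpotent. Hence $\mathsf D=\prod_\nu(1-\mathsf S_\nu)$ is invertible, and
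$$(\mathsf D^{-1}T)_{L,m,\dots,m}=\sum_{I,J}T_{L,I,J,I,J}.$$
Define $w(Y)_J=(\mathsf DY)_{L_0,o,o,o,J}$ and consider the conditions
$$\mathsf DY=a\otimes w(Y)\otimes w(Y),\qquad Y_{L,m,\dots,m}=b_L\ \text{ for all }L.\tag{6}$$
They force $w(Y)$ to solve the system. So their only possible solution is $Y^*=\mathsf D^{-1}(a\otimes w^*\otimes w^*)$, which does satisfy them.

View tensors as multilinear forms on $V=(\mathbb K^m)^\Delta$. A value of $\mathsf S_\nu Y$ is a value of $Y$ at a linearly transformed point. Thus (6) consists of two polynomial identities, each involving $O_h(1)$ evaluations of $Y$. Multilinearity is expressed by $\Delta$ further identities
$$Y(\dots,\lambda v+v',\dots)=\lambda Y(\dots,v,\dots)+Y(\dots,v',\dots).$$
Check all these identities at uniformly random values of their variables. This test reads a polynomial at $R=O_h(1)$ points $e_1,\dots,e_R\in V$ and always accepts $Y^*$. Any other polynomial of degree at most $\Delta$ violates an identity of degree at most $3\Delta$. By Schwartz–Zippel, it is accepted with probability at most $3\Delta/Q$.

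*Step 3: the objective.* Put $\kappa=\binom{R+3+\Delta}{\Delta}$, $\ell=\kappa+1$ and $\tau_0=33\ell$. These depend only on $h$. Suppose $\tau\ge\tau_0$. Lemma 3.3(a) with $r=\lceil3/\theta\rceil$ gives a gate of loss less than $\theta^2$. Proposition 5.1 then provides $\sigma$, $\zeta$ and a rational $\Psi$ of degree at most $8\ell r+1\le33\ell/\theta\le q$. None of these depends on $Q$.

Add independent uniform points $e_{R+1},e_{R+2},e_{R+3}\in V$, and define $H(t)=\sum_it_ie_i$ for $t\in\mathbb K^{R+3}$. Let $\mathcal A$ be the random set of polynomials $g$ on $\mathbb K^{R+3}$, of degree at most $\Delta$, whose values at the first $R$ unit vectors pass the test. Then $|\mathcal A|\le Q^\kappa$, and $g^*=Y^*\circ H$ always belongs to $\mathcal A$. Let $\mathcal T=\{t:t_{R+1}\ne0\}$. For each $t\in\mathcal T$, the point $H(t)$ is uniform in $V$.

The coordinates of the hypercube are the pairs $(p,\omega)$, where $p\in V$ and $\omega:\mathbb K\to\{1,\dots,1/\sigma\}$. Define
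$$s(\omega,v)=\frac{\mathbb I\{\omega(v)=1\}}\sigma-1,\qquad \hat x(p,v)=\tfrac12\,\mathbb E_\omega[x_{p,\omega}\,s(\omega,v)],\qquad u_g=\mathbb E_{t\in\mathcal T}\,\hat x(H(t),g(t)).$$
For $x\in[-1,1]^d$ we have $|\hat x|\le1$, and Bessel's inequality gives $\sum_v\hat x(p,v)^2\le1/\sigma$. The objective is
$$f(x)=d\,\Bigl[\mathbb E\sum_{g\in\mathcal A}\Psi(u_g,y)-y\Bigr],$$
where the expectation is over the test and $H$. It has degree at most $q$. For fixed $Q$ we have $d=2^{O(m)}$, and the coefficients of $f$ can be computed by enumeration in time $2^{O(m)}$.

The hidden set is $S=\{(p,\omega):\omega(Y^*(p))=1\}$. It has density exactly $\sigma$, and $u(x)=\mathbb E_p\,\hat x(p,Y^*(p))$. Differentiating the displayed formula for $f$ gives
$$\partial_{p,\omega}f=-1+\mathbb E_{t^0\in\mathcal T}\,\mathbb E\Bigl[\sum_{g\in\mathcal A}s(\omega,g(t^0))\,\Psi_u(u_g,y)\Bigm|H(t^0)=p\Bigr]+\mathbb E\sum_{g\in\mathcal A}\Psi_y(u_g,y).$$
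Compare this with the first equality in (4). Under the conditioning, $g^*(t^0)=Y^*(p)$. Both $\Psi_u$ and $\Psi_y$ are fixed polynomials divisible by $u^{2\ell}$. To obtain $f-f_S\in\mathrm{Lip}(\zeta)$ for a large constant $Q$, it therefore suffices to prove that, conditionally on $H(t^0)=p$,
$$\mathbb E\,|u_{g^*}-u|\to0\qquad\text{and}\qquad\mathbb E\sum_{g\in\mathcal A\setminus\{g^*\}}u_g^{2\ell}\to0\tag{7}$$
as $Q\to\infty$, uniformly in the system, $x$, $p$ and $t^0$. The unconditional versions follow by averaging over $p$. In Steps 4–6 we work under this conditioning, and $o(1)$ refers to this uniform limit.

*Step 4: sampling.* The conditioning determines $e_{R+1}$ and leaves the law of all other random choices unchanged. The coefficients of $e_{R+2}$ and $e_{R+3}$ in $H(t)$ become two linearly independent linear forms in $t$. For independent uniform $t,t'$, the resulting $2\times2$ coefficient matrix is invertible with probability $1-O(1/Q)$. Hence $(H(t),H(t'))$ is within $O(1/Q)$ of uniform on $V^2$ in total variation.

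Replacing $\mathcal T$ by $\mathbb K^{R+3}$ changes bounded averages by $O(1/Q)$. It follows that $\mathbb E(u_{g^*}-u)^2=O(1/Q)$, which gives the first limit in (7).

*Step 5: few polynomials have large correlation.* Give $\mathcal T\times\mathbb K$ the product of uniform and counting measure. The indicators of the graphs of polynomials of degree at most $\Delta$ are unit vectors, with pairwise inner products at most $\Delta/(Q-1)$. Any $\lfloor(Q-1)/\Delta\rfloor$ of them have a Gram matrix of norm at most $2$, and so satisfy $\sum u_g^2\le2/\sigma$.

Apply this to the polynomials with the largest $|u_g|$. Every other polynomial then has $u_g^2=O(1/Q)$. Therefore
$$\sum_{g\in\mathcal A\setminus\{g^*\}}u_g^{2\ell}\le\frac2\sigma\max_{g\in\mathcal A\setminus\{g^*\}}|u_g|^{2\ell-2}+O(Q^{\kappa-\ell}).$$
Since $\ell>\kappa$ and $|u_g|\le1$, it remains to show that the maximum tends to zero in probability.

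*Step 6: large correlations come from global polynomials.* Fix $\gamma,\delta>0$. The lists $\mathcal L(z)=\{v:|\hat x(z,v)|\ge\gamma/2\}$, $z\in V$, have size at most $B=\lceil4/(\sigma\gamma^2)\rceil$. Let $\mathcal P$ consist of the polynomials $P$ on $V$, of degree at most $\Delta$, with $P(z)\in\mathcal L(z)$ for a fraction at least $\delta$ of the points. The Gram bound of Step 5, applied on $V$ to the indicator of the lists, gives $|\mathcal P|\le2B/\delta^2$ for large $Q$.

Remove the values of all members of $\mathcal P$ from the lists, obtaining lists $\mathcal L'$. Split $\mathcal L'$ into $B$ partial functions, and complete each one using $z_1^{\Delta+1}$, where $z_1$ is the first scalar coordinate of $z$. Each completed function agrees with every polynomial of degree at most $\Delta$ on a fraction at most $\delta+(\Delta+1)/Q$ of $V$. By the low-degree test, its average best agreement along lines is at most $\delta+o(1)$.

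By Step 4, the image under $H$ of the line through two uniform points is within $o(1)$ of a uniform line of $V$. Restricting $g$ to such lines gives
$$\mathbb E\max_g\ \mathbb P_t\bigl[g(t)\in\mathcal L'(H(t))\bigr]\le B\delta+o(1),$$
where $g$ ranges over all polynomials of degree at most $\Delta$. Except with probability $4B\delta/\gamma+o(1)$, this maximum is at most $\gamma/4$.

On that event, suppose $|u_g|>\gamma$. Then $g(t)\in\mathcal L(H(t))$ for a fraction at least $\gamma/2-o(1)$ of the points $t$. So $g$ agrees with some $P\circ H$, $P\in\mathcal P$, on a fraction at least $(\gamma/4-o(1))/|\mathcal P|$. This exceeds $\Delta/Q$ for large $Q$, which forces $g=P\circ H$.

If moreover $g\in\mathcal A\setminus\{g^*\}$, the test has accepted a member of $\mathcal P\setminus\{Y^*\}$. The set $\mathcal P$ does not depend on the test, so this has probability at most $3\Delta|\mathcal P|/Q$. We conclude that
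$$\mathbb P\Bigl(\max_{g\in\mathcal A\setminus\{g^*\}}|u_g|>\gamma\Bigr)\le\frac{4B\delta}\gamma+o(1).$$
Since $\delta$ is arbitrary and $B$ does not depend on it, (7) follows.

*Step 7: conclusion.* Fix a sufficiently large $Q$, independent of $n$. By Proposition 5.1, $f\in\mathcal F(d,q,c)$ and its maximizer is $x^S$. The set $S$ determines all values of $Y^*$, hence $w^*$, in time $2^{O(m)}$.

Suppose a polynomial-time solver exists. Run it under its time bound on $O(n)$ independent outputs of the reduction, and check each decoded assignment against the formula. This decides SAT with one-sided error in time $2^{O(n^{\epsilon_0/2})}$, contradicting Assumption 6.2. ∎
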